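\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ESA}{\mathrm{ESA}}
\newcommand{\SYM}{\mathrm{SYM}}
\newcommand{\SPM}{\mathrm{SPM}}
\newcommand{\PRI}{\mathrm{PRI}}
\newcommand{\PUB}{\mathrm{PUB}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Ex-Post Sealed-Bid Auction: The Revenue of Non-Binding Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the sale of one item to bidders with bounded independent private values, when bids do not bind and the auctioneer is committed only to ending with a single take-it-or-leave-it offer. We characterize all equilibrium revenues under sealed bids, and attain each by a threshold auction with random overbidding. With identically distributed values, the best equilibrium earns exactly the revenue of optimal sequential posted pricing, so its tight guarantee is about $0.745$ of the optimal revenue. With non-identical values the tight guarantee is $1/2$, and longer conversations do not improve it. For regular priors with continuous positive densities on $[0,1]$, private conversations of any length stay bounded away from the optimal revenue, and public conversations approach it if and only if the optimal auction is the ex-post clock auction.
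\end{abstract}

For a distribution $F \in \Delta([0,1])$ and a price $p \in [0,1]$, write
\[
S_F(p) := F([p,1]), \qquad \Pi_F(p) := pS_F(p), \qquad \rho(F) := \max_{p \in [0,1]} \Pi_F(p).
\]
A maximizer of $\Pi_F$ is a \emph{monopoly price}. Throughout, $n \ge 2$ bidders have independent private values $V_i \sim F_i \in \Delta([0,1]) \setminus \{\delta_0\}$, and a subscript $i$ stands for $F_i$. We write $\OPT$ for the largest revenue of a Bayesian incentive compatible and individually rational auction.

The ex-post clock auction of Sornwanee~\cite{Sor26b} raises a clock until one bidder is left, and then lets the auctioneer choose the price that is best for her posterior. With identically distributed values, its tight guarantee over all $n$ is about $0.682$ of $\OPT$.\footnote{Up to tie-breaking, it is Ronen's lookahead auction~\cite{Ron01}. We use the same name when the priors differ.} The auctioneer is free at the last step, but the clock must still be run as announced. We ask what she can earn when she is free at every step.

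In the \emph{sealed-bid game}, each bidder sends her one costless message. She then chooses a bidder $I$ and a price $P \in [0,1]$, and the item is sold if and only if $V_I \ge P$. There is no second offer.\footnote{This game was proposed in~\cite{Sor26a} for uniform values, and its symmetric equilibria are called very credible auctions there. That paper solves the case of one bidder with countably many messages, and informally allows several rounds of private communication. Non-binding bids also appear in~\cite{QH18, Yan26}, where they are followed by a binding auction.} Message spaces are standard Borel, and an \emph{equilibrium} is a Bayes--Nash equilibrium in behavior strategies, given this acceptance rule.\footnote{Our upper bounds therefore hold for every refinement. Our constructions use no off-path threats.}

A bid that reveals the value is answered by a price equal to the value, so it may seem that bidders will say nothing. Consider, however, uniform values. Let $B$ be uniform on $[\frac12,1]$, let $U$ be independent and uniform on $(0,1]$, and put
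\[
V := \min\left(\frac{B - 1/2}{U},\, B\right).
\]
Then $p\Pr(V \ge p \mid B) = \min(p, B-\frac12)$ for $p \le B$, and integrating over $B$ shows that $V$ is uniform on $[0,1]$. Let each bidder draw his bid from the law of $B$ given his value. The auctioneer prefers the highest bidder, and every price between $\frac12$ and his bid is optimal for her. In particular, she is willing to ask the second highest bid. Overbidding is then harmless, since an offer can be refused. This is an equilibrium with revenue $\frac{n}{2(n+1)}$, whereas silence gives $\frac14$.

We call the general form of this construction the \emph{ex-post sealed-bid auction}. It attains every equilibrium revenue (Theorem~\ref{thm:char}). With identically distributed values, the best equilibrium earns exactly as much as sequential posted pricing, and the best symmetric equilibrium has a closed form (Theorem~\ref{thm:best}). We then allow conversations of any finite length and determine, for regular priors, when they approach $\OPT$ (Theorem~\ref{thm:talk}).\footnote{In Akbarpour and Li~\cite{AL20}, communication is private but the auctioneer may deviate only in ways that no bidder can detect, and the optimal ascending auction survives for symmetric regular bidders. Theorem~\ref{thm:talk} shows that, when her deviations are unrestricted, no private protocol approaches the optimum. McAdams and Schwarz~\cite{MS07} and Vartiainen~\cite{Var13} study sellers who can reopen the sale, and find a special role for the English auction.} The tight competitive ratios follow (Theorem~\ref{thm:ratio}). All guarantees concern the auctioneer's best equilibrium, since silence is always an equilibrium too.

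\section{Revenue Function}

\begin{lemma}[Monopoly Prices]\label{lem:mono}
The monopoly prices of $F$ form a non-empty compact set. If $\rho(F)>0$, this set lies in the support of $F$.
\end{lemma}
\begin{proof}
The function $S_F$ is non-increasing and left-continuous, so $\Pi_F$ is upper semi-continuous. If $p$ is outside the support and $\Pi_F(p)>0$, then $p<1$ and $S_F$ is constant near $p$, so a slightly higher price earns more.
\end{proof}

We call $\rho(\mu)$ the \emph{score} of a bidder whose posterior is $\mu$. Fix an equilibrium of the sealed-bid game. Let $M_i$ be the message of bidder $i$, let $\mu_i^m$ be the posterior of $V_i$ after message $m$, and let $\rho_i := \rho(\mu_i^{M_i})$. The pairs $(V_i,M_i)$ are independent. Hence, almost surely, the auctioneer selects a bidder of highest score and asks a monopoly price of his posterior. Her revenue is $\E \max_i \rho_i$.

Let $\nu_i^m(A)$ be the probability that bidder $i$, on sending $m$, is offered a price in $A$. Call $m$ \emph{active} if $\nu_i^m \ne 0$ and $\rho(\mu_i^m)>0$. One price turns out to be optimal after all active messages.\footnote{The idea that different messages cannot lead to different lowest prices appears in~\cite[Lemma 2]{Sor26a} for one bidder, and in~\cite[Lemma 1]{Yan26} for pure monotone strategies.}

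\begin{lemma}[Floor Price]\label{lem:floor}
For each bidder $i$ there is $r_i \in [0,1]$ that is a monopoly price of $\mu_i^m$ for almost every active $m$.
\end{lemma}
\begin{proof}
Drop the index $i$. Let $u_m(v) := \int (v-p)^+ \,\nu^m(dp)$ and $u := \sup_m u_m$. These functions are non-decreasing, are $1$-Lipschitz, and vanish at $0$. In particular, $u$ is the supremum of countably many $u_m$, and the bidder's optimality gives $u_M(V)=u(V)$ almost surely. By continuity, $u_m=u$ on the support of $\mu^m$ for almost every $m$. The auctioneer's optimality gives that $\nu^m$ is carried by the monopoly prices of $\mu^m$ for almost every $m$.

Take an active $m$ with both properties, and let $b$ be the smallest point in the support of $\nu^m$. By Lemma~\ref{lem:mono}, $b$ is a monopoly price of $\mu^m$ and lies in the support of $\mu^m$. Thus $u(b)=u_m(b)=0$, while $u(v) \ge u_m(v)>0$ for $v>b$. So $b$ equals $r := \max\{v \in [0,1]: u(v)=0\}$, which does not depend on $m$.
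\end{proof}

\section{Ironings}

We use three ironings of a prior $F$, and drop the subscript $F$.

\subsection{Monotone Majorant}

Let $\bar\Pi(p) := \max_{p' \ge p} \Pi(p')$, and call $p$ \emph{firm} if $\Pi(p)=\bar\Pi(p)$.\footnote{This is the monotone ironing of~\cite{Sor26b}, written in prices.} If $p$ is firm and $p \le x < p'$, then
\[
x\,(S(x)-S(p')) \le p\,(S(p)-S(p')).
\]
Therefore $F$ conditioned on $[p,p')$, or on $[p,1]$, has score $p$ whenever the condition has positive probability.

\subsection{Concave Majorant in Quantile}

Let $\hat R$ be the least non-negative, non-decreasing, concave function on $[0,1]$ with $\hat R(S(p)) \ge \Pi(p)$ for all $p$. Note that $\hat R(q) \le q$. For uniform $U$, the random variable $\Phi := \hat R'(U) \in [0,1]$ is the positive part of the ironed virtual value. For $c \in [0,1]$,
\begin{equation}\label{eq:dual}
\E(\Phi-c)^+ = \max_q\, (\hat R(q)-cq) = \max_p\, (p-c)S(p).
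\end{equation}
Myerson's theorem~\cite{Mye81}, in its revenue curve form~\cite{BR89}, states that with independent $\Phi_i$,
\begin{equation}\label{eq:myerson}
\OPT = \E \max_i \Phi_i .
\end{equation}

Every law on $[0,1]$ other than $\delta_0$ is the law of $\Phi$ for some prior. Indeed, write it as the law of $g(U)$ with $g$ non-increasing, and let $F$ be the law of $\frac1U\int_0^U g$. Then $\hat R(q)=\int_0^q g$.\footnote{The link between posted prices and optimal stopping of virtual values is from~\cite{CHMS10}, and its converse is from~\cite{CFPV19}.}

\subsection{Concave Majorant in Price}

Let $\hat\Pi$ be the least non-decreasing concave function on $[0,1]$ with $\hat\Pi \ge \Pi$. Since $\hat\Pi(p) \le \min(p,\rho(F))$, its right derivative is the survival function of a random variable $Z \in [0,1]$:
\begin{equation}\label{eq:Z}
\Pr(Z>p)=\hat\Pi'(p), \qquad \E\min(p,Z)=\hat\Pi(p), \qquad \E Z=\rho(F).
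\end{equation}
If $r$ is a monopoly price, then $\hat\Pi$ is constant on $[r,1]$, so $Z \le r$ almost surely.

\section{Sealed Bids}

Let $X_1,\dots,X_n$ be independent random variables in $[0,1]$, and put $z := \essinf \max_i X_i$. Call them \emph{admissible} if, for every $i$,
\begin{enumerate}
\item[(A1)] there is $r_i \in [0,1]$ with $X_i \le r_i$ almost surely and $\E X_i \le \Pi_i(r_i)$;
\item[(A2)] $\Pi_i(p) \le \E \min(p,\max(z,X_i))$ for all $p \in [0,1]$.
\end{enumerate}
The first condition comes from the bidders' incentives: a message is worth no more than the answer to one posted price. The second comes from the auctioneer's: the scores must be high enough that no other offer tempts her.

\begin{theorem}[Characterization of Equilibrium Revenue]\label{thm:char}
For any independent priors on $[0,1]$, the equilibrium revenues of the sealed-bid game are exactly the numbers $\E\max_i X_i$ with $X_1,\dots,X_n$ admissible. Each is attained by an equilibrium in which every bidder's message is optimal against every realization of the other messages.
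\end{theorem}

\begin{proof}
\emph{Necessity.} Fix an equilibrium. Let $X_i := \rho_i$ if $M_i$ is active, and $X_i := 0$ otherwise. By Lemma~\ref{lem:floor}, $X_i \le r_i\,\mu_i^{M_i}([r_i,1])$ almost surely, which gives (A1).

The event $\{I=i,\ \nu_i^{M_i}=0\}$ is null. So the selected bidder's message is almost surely active whenever the highest score is positive, and
\begin{equation}\label{eq:max}
\max_i X_i=\max_i \rho_i \quad \text{almost surely.}
\end{equation}
Thus the revenue is $\E\max_i X_i$.

Suppose that $\{X_i=0,\ \rho_i>z+\epsilon\}$ has positive probability for some $\epsilon>0$. The event $\{\max_{j \ne i} X_j \le z+\epsilon\}$ is independent of it and also has positive probability. Their intersection contradicts~\eqref{eq:max}. Hence $\rho_i \le \max(z,X_i)$ almost surely. Posteriors average to the prior, so
\begin{equation}\label{eq:avg}
\Pi_i(p) = \E\big[p\,\mu_i^{M_i}([p,1])\big] \le \E\min(p,\rho_i),
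\end{equation}
and (A2) follows.

\medskip
\emph{Sufficiency: the bids.} Let $X_1,\dots,X_n$ be admissible. Replacing $X_i$ by $X_i\one_{X_i \ge z}$ preserves admissibility and the maximum, so assume that $X_i \in \{0\} \cup [z,1]$. Fix a bidder $i$ and drop his index.

His message $T$ will be uniform on $[0,1]$. Choose a non-decreasing $s:[0,1] \to [0,r_i]$, with values in $\{0\} \cup [z,1]$, such that $s(T)$ has the law of $X$. Message $t$ stands for the bid
\[
a(t) := \max\Big\{p \in [0,1]: \Pi(p) \ge \int_t^1 s\Big\}.
\]
The set is closed and contains $r_i$ by (A1). So $a$ is well-defined and non-decreasing, and all its values are firm. Put $r := a(0)$. Then $r>0$, $s \le r$ and $\E X \le \Pi(r)$. Also $a(t)=r$ whenever $s(t)=0$.

We have $a(t) \ge p$ if and only if $\int_t^1 s \le \bar\Pi(p)$. For $p>r$ we have $\bar\Pi(p)<\int_0^1 s$, so continuity of the integral in $t$ gives
\begin{equation}\label{eq:cap}
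\E\big[s(T)\one_{a(T) \ge p}\big]=\bar\Pi(p) \qquad (r<p \le 1).
\end{equation}

\emph{Sufficiency: the bidder's strategy.} We couple $T$ with a value $V \sim F$. Take an independent $U$, uniform on $(0,1]$, and define
\[
W := \min\left(\frac{\max(z,s(T))}{U},\, a(T)\right), \qquad A := \{s(T) \ge rU\}.
\]
For $p \le r$, (A2) gives $p\Pr(W \ge p)=\E\min(p,\max(z,X)) \ge \Pi(p)$. For $p>r$, the inequality $a(T) \ge p$ forces $s(T)>0$, hence $s(T) \ge z$. In this case
\[
\{W \ge p\}=\{a(T) \ge p,\ s(T) \ge pU\},
\]
and~\eqref{eq:cap} gives $p\Pr(W \ge p)=\bar\Pi(p)$. Thus $\Pr(W \ge p) \ge S(p)$ for all $p$, with equality at every firm $p>r$. Moreover,
\[
\Pr(A)=\E X/r \le S(r), \qquad \{W>r\} \subseteq A \subseteq \{W \ge r\}.
\]

By these inclusions, $A$ and all the events $\{W \ge p\}$ are upper level sets of $W+\one_A$. Let $Q$ be the tail quantile of $W+\one_A$, randomized at atoms so that it is uniform. Each of those events then agrees almost surely with $\{Q \le q\}$, where $q$ is its probability. Define
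\[
V := \max\{p \in [0,1]: S(p) \ge Q\},
\]
so that $\{V \ge p\}=\{Q \le S(p)\}$ and $V \sim F$. Comparing probabilities shows that, up to null sets,
\[
V \le W, \qquad A \subseteq \{V \ge r\}, \qquad \{W \ge p\}=\{V \ge p\} \ \text{ for each firm } p>r.
\]
The bidder draws $T$ from its conditional law given $V$. This strategy has three properties.
\begin{enumerate}
\item[(i)] $V \le a(T)$ almost surely.
\item[(ii)] The score after message $T$ is almost surely at most $\max(z,s(T))$.
\item[(iii)] For each $\theta \in [0,1]$, we have $a(\theta)\Pr(V \ge a(\theta) \mid T) \ge s(T)$ almost surely on $\{T \ge \theta\}$.
\end{enumerate}
Properties (i) and (ii) follow from $V \le W$. For (iii), let $p := a(\theta)$. The event $\{T \ge \theta,\ s(T) \ge pU\}$ lies in $A$ if $p=r$, and in $\{W \ge p\}$ if $p>r$. Since $p$ is firm, in both cases it lies in $\{V \ge p\}$ up to a null set. Its conditional probability given $T$ is $s(T)/p$ on $\{T \ge \theta\}$.

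\medskip
\emph{Sufficiency: the ex-post sealed-bid auction.} Given messages $t_1,\dots,t_n$, the auctioneer selects the bidder with the lexicographically largest $(s_i(t_i),t_i,i)$. Let $\theta_i=\theta_i(t_{-i})$ be the infimum of the messages with which $i$ would be selected, or $1$ if there is none. She asks the selected bidder $i$ the price $a_i(\theta_i)$.

Fix $t_{-i}$. Whatever bidder $i$ sends, he gets either no offer or the price $a_i(\theta_i)$. If $V_i>a_i(\theta_i)$, then $T_i>\theta_i$ by (i), and he does get the offer. So his message is optimal against $t_{-i}$.

By (ii), no strategy of the auctioneer earns more than $\E\max(z,\max_i s_i(T_i))=\E\max_i X_i$. Since $\theta_i$ is independent of $(V_i,T_i)$, property (iii) and Fubini's theorem show that her prescribed offer earns at least $\E\, s_I(T_I)=\E\max_i X_i$. Hence it is a best response with the required revenue.
\end{proof}

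Let $\ESA$ be the supremum of the equilibrium revenues of the sealed-bid game. For identical priors, let $\SYM$ be the supremum over equilibria in which all bidders use the same strategy. Define
\[
\SPM := \sup_{r_1,\dots,r_n} \E\max_i r_i\one_{V_i \ge r_i}.
\]
This is the best revenue of a sequential posted price mechanism, which may make one offer to every bidder and visits them in decreasing order of price.

From now on, number the bidders so that $\rho(F_1)=\max_i \rho(F_i)$. Put $\sigma_0 := 0$ and
\begin{equation}\label{eq:sigma}
\sigma_k := \sigma_{k-1}+\max_p\,(p-\sigma_{k-1})S_k(p) = \E\max(\Phi_k,\sigma_{k-1}),
\end{equation}
where the equality follows from~\eqref{eq:dual}.

\begin{theorem}[Best Equilibria]\label{thm:best}
For any independent priors on $[0,1]$, we have $\sigma_n \le \ESA \le \SPM$. If the priors are identical, then
\[
\ESA=\SPM=\sigma_n \qquad \text{and} \qquad \SYM=\int_0^1 \Big[1-\big(1-\hat\Pi'(p)\big)^n\Big]\,dp,
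\]
and both revenues are attained.
\end{theorem}

\begin{proof}
Let $X_1,\dots,X_n$ be admissible and $c \in [0,1]$. If $r_i>0$, convexity and (A1) give
\[
\E(X_i-c)^+ \le (r_i-c)^+\,\frac{\E X_i}{r_i} \le (r_i-c)^+S_i(r_i).
\]
If $r_i=0$, then $X_i=0$. So replacing $X_i$ by $r_i\one_{V_i \ge r_i}$, one bidder at a time, never lowers the expected maximum. This proves $\ESA \le \SPM$.

For the lower bound, let $p_k$ attain the maximum in~\eqref{eq:sigma}. Take $X_1$ to be the constant $\sigma_1=\rho(F_1)$, and $X_k := p_k\one_{V_k \ge p_k}$ for $k \ge 2$. Condition (A1) holds with $r_k=p_k$. Condition (A2) holds because $z \ge \sigma_1$ and $\Pi_k(p) \le \min(p,\sigma_1)$. By induction on $k \ge 2$,
\[
\E\max_{i \le k}X_i \ge \Pi_k(p_k)+(1-S_k(p_k))\,\E\max_{i<k}X_i \ge \sigma_k .
\]
Thus $\ESA \ge \sigma_n$.

Now let the priors be identical. In the definition of $\SPM$ we may take $r_1 \le \dots \le r_n$, and induction gives $\E\max_{i \le k} r_i\one_{V_i \ge r_i} \le \sigma_k$. Hence $\ESA=\SPM=\sigma_n$.

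Consider an equilibrium in which the bidders use the same strategy, so that the $\rho_i$ are identically distributed. Define $X_i$ as in the proof of necessity. Some bidder has $X_i=\rho_i$ almost surely. Otherwise, by independence, $X_i<\rho_i$ would hold for all $i$ at once with positive probability, contradicting~\eqref{eq:max}. So (A1) gives $\E\rho_i \le \rho(F)=\E Z$ for that bidder, and hence for all bidders.

By~\eqref{eq:avg}, the function $p \mapsto \E\min(p,\rho_i)$ is a non-decreasing concave majorant of $\Pi$. It is therefore at least $\hat\Pi(p)=\E\min(p,Z)$. Subtracting, we get $\E(\rho_i-p)^+ \le \E(Z-p)^+$ for all $p \in [0,1]$. Replacing one score at a time gives $\E\max_i\rho_i \le \E\max_i Z_i$ for independent copies $Z_i$ of $Z$, and the right side is the stated integral.

Conversely, $Z_1,\dots,Z_n$ are admissible by~\eqref{eq:Z}, with a monopoly price as $r_i$. Theorem~\ref{thm:char} implements them with the same strategy for every bidder.
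\end{proof}

In the symmetric optimum, the auctioneer offers the item to a highest bidder at the second highest bid. For uniform values, $Z$ is uniform on $[0,\frac12]$. So the opening example, with revenue $\frac{n}{2(n+1)}$, is optimal among the symmetric equilibria of the game in~\cite{Sor26a}.

\section{Conversations}

A \emph{conversation} has finitely many rounds. In each round the auctioneer sends a message to every bidder, and every bidder replies. At the end she makes her single offer. The conversation is \emph{private} if a bidder sees only his own exchange, and \emph{public} if everyone sees all messages. Let $\PRI$ and $\PUB$ be the suprema of equilibrium revenue over all numbers of rounds and all message spaces. Both are at least $\ESA$. Both are at most $\OPT$, by the revelation principle.

Let $H$ be the record of all messages and of the offer. A bidder's message depends only on his own value, earlier messages and his own randomization. By induction on the rounds, the values are therefore independent given $H$. In equilibrium, $P$ is almost surely a monopoly price of the posterior of $V_I$ given $H$.

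\subsection{Public Clock}

Take prices $p_1<\dots<p_K$ that are firm for every $F_i$, such that $S_i(p_K)>0$ and $p_1$ is a monopoly price for every $i$. At stage $k=1,\dots,K$, the remaining bidders say publicly, in the order $n,\dots,1$, whether their value is at least $p_k$. A bidder who says no leaves. All other messages are ignored. The process stops as soon as only one bidder remains, or after stage $K$. The remaining bidder of lowest index is offered the last price he confirmed, or $p_1$ if he never spoke.\footnote{Bidders also move one at a time in the ascending auctions of~\cite{AL20}. Letting the clock of a lookahead auction jump over a range of values is from~\cite{FGTW22}. What needs checking here is that the auctioneer never returns to a bidder who has left.}

\begin{lemma}[Public Clock]\label{lem:clock}
Truthful answers and this offer form an equilibrium. With values rounded down to $\{0,p_1,\dots,p_K\}$, the item goes to the bidder of highest positive rounded value, ties going to the lowest index. He pays the smallest rounded value with which he would still win.
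\end{lemma}
\begin{proof}
Fix the other bidders' values. A bidder can get an offer only by always saying yes, and this determines its price. If his value is at least that price, his truthful answers are all yes. If it is lower, he does not buy. This proves that truthful answers are optimal, and gives the payment rule. The allocation rule follows because bidders with equal rounded values leave in decreasing order of index.

The auctioneer's messages are ignored, so only her offer matters. Suppose its recipient last confirmed $p_k$. His score is $p_k$ by firmness, and the offer attains it. A bidder who left at stage $1$ has score at most $p_1$. Any other bidder last confirmed some $p_l$ and has score $p_l$. Either he left at stage $l+1$ or he remains after stage $K=l$. In both cases stage $l$ was completed, so $l \le k$.

If the recipient never spoke, he is bidder $1$ and the offer earns $\rho(F_1)$. Every other bidder $j$ has said that $V_j<p_1$, so his score is at most $\rho(F_j) \le \rho(F_1)$.
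\end{proof}

\subsection{Approaching the Optimal Auction}

Call $F_i$ \emph{regular} if it has a continuous positive density $f_i$ on $[0,1]$ and the virtual value $\phi_i(v) := v-S_i(v)/f_i(v)$ is strictly increasing. Then $\phi_i(0)<0$ and $\phi_i(1)=1$. For regular priors, put
\[
\tau_i(v) := \phi_i^{-1}\Big(\max_{j \ne i}\phi_j(v_j)^+\Big).
\]
By~\cite{Mye81}, the optimal auction sells to $i$ on the event $\cB_i^* := \{V_i \ge \tau_i(V)\}$ at the price $\tau_i(V)$, and $\OPT=\E\max_i\phi_i(V_i)^+$. In an equilibrium, let $\cB_i := \{I=i,\ V_i \ge P\}$ be the event that $i$ buys. A bidder of value $0$ has utility $0$, so Myerson's payment identity says that the revenue is $\E\sum_i\phi_i(V_i)\one_{\cB_i}$.

Revenue equivalence fixes only expected payments. The next lemma shows that the auctioneer's freedom fixes the realized price as well.

\begin{lemma}[Near-Optimal Prices]\label{lem:price}
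Let the priors be regular. Along any sequence of equilibria of private or public conversations with revenue tending to $\OPT$, for every $i$,
\[
\Pr(\cB_i \triangle \cB_i^*) \to 0 \qquad \text{and} \qquad \E\big[\,|P-\tau_i(V)|\,\one_{\cB_i}\big] \to 0 .
\]
\end{lemma}
\begin{proof}
The revenue loss $L$ is the expectation of
\[
\max_i\phi_i(V_i)^+-\sum_i\phi_i(V_i)\one_{\cB_i} \ \ge\ 0 .
\]
On $\cB_i \triangle \cB_i^*$ this quantity is at least the gap $\Gamma$ between the two largest of $0,\phi_1(V_1),\dots,\phi_n(V_n)$. The gap is almost surely positive, and its law does not depend on the equilibrium. The first claim follows from $\Pr(\cB_i \triangle \cB_i^*) \le \Pr(\Gamma<\epsilon)+L/\epsilon$.

Write $\tau_i=\tau_i(V)$ and $D := \{I=i,\ P<\tau_i\}$. Both are determined by $(H,V_{-i})$. Given $(H,V_{-i})$, the law of $V_i$ is its posterior given $H$, of which $P$ is a monopoly price on $D$. So the price $\tau_i$ would earn no more than $P$ there:
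\[
\E[\tau_i\one_{D \cap \cB_i^*}] \le \E[P\one_{D \cap \cB_i}].
\]
Consequently,
\[
\E\big[(\tau_i-P)^+\one_{\cB_i}\big]=\E\big[(\tau_i-P)\one_{D \cap \cB_i}\big] \le \E\big[\tau_i(\one_{D \cap \cB_i}-\one_{D \cap \cB_i^*})\big] \le \Pr(\cB_i \triangle \cB_i^*) \to 0 .
\]
Finally, $\sum_i\E[P\one_{\cB_i}]$ and $\sum_i\E[\tau_i\one_{\cB_i}]$ both tend to $\OPT$. Hence $\sum_i \E[(P-\tau_i)^+\one_{\cB_i}] \to 0$ too.
\end{proof}

Thus an auctioneer who earns nearly $\OPT$ learns the runner-up's value, when it is above his reserve. She can use this in two ways.

\begin{theorem}[Necessary \& Sufficient Condition for Approaching OPT]\label{thm:talk}
Let $n \ge 2$.
\begin{enumerate}
\item If the priors are regular, then $\PRI<\OPT$.
\item If the priors are regular, then $\PUB=\OPT$ if and only if $\phi_1^+=\dots=\phi_n^+$.
\item If the priors are identical, regular or not, then $\PUB=\OPT$.
\end{enumerate}
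\end{theorem}

\begin{proof}
\emph{Part 1.} Suppose that a sequence of private equilibria has revenue tending to $\OPT$, and fix $\eta \in (0,\frac12)$. For each bidder $i$, choose another bidder $j(i)$. Let $C_i$ be the event that $j(i)$ has virtual value above $1-\eta$ and every bidder other than $i$ and $j(i)$ has negative virtual value. It has a fixed positive probability and is independent of $V_i$.

The auctioneer deviates by running $n$ copies of the equilibrium in parallel. In copy $i$, only bidder $i$ is real. She simulates the others, with values drawn conditionally on $C_i$. A bidder sees only his own exchange, so copy $i$ has the law of the equilibrium conditioned on $C_i$. She computes the final price $P^{(i)}$ of that copy without making the offer, and sets $Y_i := \phi_{j(i)}(P^{(i)})$.

When $\phi_i(V_i)<1-\eta$, the optimal auction in copy $i$ sells to $j(i)$ at the price $\phi_{j(i)}^{-1}(\phi_i(V_i)^+)$. By Lemma~\ref{lem:price}, $Y_i-\phi_i(V_i)^+ \to 0$ in probability on this event.

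She now takes the bidder $i$ with the largest $Y_i$ and asks him $\phi_i^{-1}((Y_i-\eta)^+)$. Let $J$ be the bidder of highest virtual value, and put $Y := \phi_J(V_J)$. On $\{\eta<Y<1-\eta\}$, with probability tending to one, she selects $J$ and he accepts. The price tends to $\phi_J^{-1}(Y-\eta)$ in probability. The deviation is not profitable, so
\[
\OPT \ge \E\big[\phi_J^{-1}(Y-\eta)\one_{\eta<Y<1-\eta}\big].
\]
Letting $\eta \to 0$ gives $\OPT \ge \E[V_J\one_{Y>0}]>\E[Y\one_{Y>0}]=\OPT$, a contradiction.

\medskip
\emph{Part 2, sufficiency.} If the $\phi_i^+$ agree, the bidders share a monopoly price $p_1$, and every price in $[p_1,1)$ is firm for all of them. Apply Lemma~\ref{lem:clock} to a fine grid of that interval. The item is sold exactly when $\max_i V_i \ge p_1$, to a bidder whose value is within one grid step of the maximum. As the grid is refined, the expected virtual value of the buyer tends to $\OPT$.

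\medskip
\emph{Part 2, necessity.} If the $\phi_i^+$ do not all agree, there are bidders $i,j$ and $y \in (0,1)$ with $\phi_i^{-1}(y)<\phi_j^{-1}(y)$. For small $\delta>0$, the set $G$ of profiles $v$ with
\[
\phi_i(v_i)>\phi_j(v_j)>\delta, \qquad \phi_l(v_l)<0 \ \text{ for } l \ne i,j, \qquad v_j>\tau_i(v)+2\delta
\]
then has positive probability.

Suppose that a sequence of public equilibria has revenue tending to $\OPT$. Having computed her equilibrium offer, the auctioneer draws a profile $V'$ from her posterior given $H$. For the analysis, let $V''$ be $V'$ with its $j$th coordinate replaced by the true $V_j$. The values are independent given $H$, so $(H,V')$ and $(H,V'')$ both have the law of $(H,V)$, and Lemma~\ref{lem:price} applies to both.

Work on the event $\{V' \in G\}$. The lemma for $V'$ shows that $I=i$ and $V_i' \ge P$ with probability tending to one, and that $P-\tau_i(V') \to 0$ in probability. Since $V_i''=V_i'$, the lemma for $V''$ then gives $P-\tau_i(V'') \to 0$ in probability. But
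\[
\phi_i(\tau_i(V'))=\phi_j(V_j')>\delta \qquad \text{and} \qquad \phi_i(\tau_i(V''))=\phi_j(V_j)^+ .
\]
By uniform continuity, $V_j-V_j' \to 0$ in probability on this event.

Whenever $V' \in G$, let her replace her offer by the price $V_j'-\delta$ to bidder $j$. He accepts with probability tending to one, and this price exceeds $\tau_i(V')+\delta$. The offer she gives up earns at most $P$. Her gain is at least $\delta\Pr(V \in G)-o(1)$, a contradiction.

\medskip
\emph{Part 3.} Fix $\epsilon>0$. For each $c \in \{0,\epsilon,2\epsilon,\dots\}$ strictly below the top of the support of $F$, choose a maximizer $p(c)$ of $(p-c)S(p)$. The maximum is positive, so $S(p(c))>0$. The price $p(c)$ is firm, because for $p>p(c)$,
\[
\Pi(p) \le \Pi(p(c))-c\,\big(S(p(c))-S(p)\big) \le \Pi(p(c)).
\]
Adding the optimality conditions for $c<c'$ gives $S(p(c')) \le S(p(c))$, and equality forces $p(c')=p(c)$. So $p(c)$ is non-decreasing, and the smallest of these prices is the monopoly price $p(0)$. Use them as the grid in Lemma~\ref{lem:clock}.

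Let $\tilde F$ be the law of the rounded value, with ironing $\tilde\Phi$. Each $p(c)$ also maximizes $(p-c)S_{\tilde F}(p)$, with the same maximum as for $F$. Hence the polygon through the origin and the points $(S(p_k),\Pi(p_k))$ is concave and non-decreasing. Its slopes are the virtual values of the positive rounded values, so these are non-negative and increase weakly with the value. The outcome in Lemma~\ref{lem:clock} is therefore the optimal auction for $\tilde F$, and earns $\E\max_i\tilde\Phi_i$.

By~\eqref{eq:dual}, the functions $\E(\tilde\Phi-c)^+$ and $\E(\Phi-c)^+$ agree at the chosen $c$. Both are non-increasing and $1$-Lipschitz, and vanish from the top of the support on. So they differ by at most $\epsilon$ everywhere. Replacing one bidder at a time gives $\E\max_i\tilde\Phi_i \ge \OPT-n\epsilon$.
\end{proof}

The condition in part 2 holds exactly when the optimal auction sells only to a bidder of highest value. It then charges the larger of the common monopoly price and the second highest value, so it is the ex-post clock auction.

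Private conversation can still beat sealed bids. With three uniform bidders, the prices in~\eqref{eq:sigma} are $p_1=\frac12$, $p_2=\frac58$ and $p_3=\frac{89}{128}$. Let bidder $1$ be silent, and let bidder $3$ say whether $V_3 \ge p_3$. The auctioneer then names one of the prices $\frac58$ and $\frac{1+p_3}{2}$ to bidder $2$, who says whether he would pay it. She asks the highest confirmed price, or asks $\frac12$ of bidder $1$ if none is confirmed. A no leaves a score of at most $\frac14$, so her offer is optimal, and so are truthful answers. With a score of $c \in \{\frac14,p_3\}$ in hand, her best question is $\frac{1+c}{2}$. This equilibrium earns $\sigma_3+(1-p_3)^3/4$, so here
\[
\ESA<\PRI<\PUB=\OPT .
\]

\section{Competitive Ratio}

For identical priors, \eqref{eq:sigma} is the optimal stopping recursion for $n$ independent copies of $\Phi$. Define
\[
\gamma_n := \inf \frac{\sigma_n}{\E\max_{i \le n}\Phi_i},
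\]
where the infimum is over all laws of $\Phi$ on $[0,1]$ other than $\delta_0$. This is the tight constant of Hill and Kertz~\cite{HK82} in the prophet inequality for $n$ i.i.d.\ variables. By~\cite{Ker86, CFHOV21},
\[
\inf_n\gamma_n=\lim_{n \to \infty}\gamma_n=\frac1\beta, \qquad \text{where } \beta \approx 1.341 \text{ solves } \int_0^1\frac{dy}{y(1-\ln y)+\beta-1}=1 .
\]

\begin{theorem}[Tight Competitive Ratios]\label{thm:ratio}
Fix $n \ge 2$. Over identical priors on $[0,1]$,
\[
\inf\frac{\ESA}{\OPT}=\gamma_n \qquad \text{and} \qquad \inf\frac{\SYM}{\OPT}=\frac1n .
\]
Over all independent priors on $[0,1]$,
\[
\inf\frac{\ESA}{\OPT}=\inf\frac{\PRI}{\OPT}=\inf\frac{\PUB}{\OPT}=\frac12 .
\]
\end{theorem}

\begin{proof}
The first equality follows from Theorem~\ref{thm:best} and~\eqref{eq:myerson}, since every law of $\Phi$ other than $\delta_0$ comes from a prior.

For the second, $\SYM \ge \E Z=\rho(F)=\E\Phi \ge \OPT/n$. To see that this is tight, take
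\[
F_\epsilon := (1-\epsilon)\delta_\epsilon+\epsilon\delta_1 .
\]
Here $\hat\Pi(p)=\min(p,\epsilon)$, so $\SYM=\epsilon$. The price $1$ gives $\OPT \ge 1-(1-\epsilon)^n$. Now let $\epsilon \to 0$.

For independent priors, the usual proof of the prophet inequality~\cite{KS78} gives
\[
\OPT \le \sigma_n+\sum_{k=1}^n\E(\Phi_k-\sigma_n)^+ \le \sigma_n+\sum_{k=1}^n(\sigma_k-\sigma_{k-1})=2\sigma_n .
\]
By Theorem~\ref{thm:best}, all three ratios are at least $\frac12$.

For tightness, give bidder $1$ the prior $F_\epsilon$, and give every other bidder the value $\epsilon(1-\epsilon)$ for sure. After any conversation, asking $\epsilon$ of bidder $1$ earns strictly more than any offer to another bidder. So $I=1$ almost surely in equilibrium. The outcome is then an incentive compatible and individually rational mechanism for bidder $1$ alone, and earns at most $\rho(F_\epsilon)=\epsilon$. With commitment, she can ask $1$ of bidder $1$ and sell to another bidder if he refuses. Thus $\OPT \ge \epsilon+\epsilon(1-\epsilon)^2$, and the three ratios tend to $\frac12$ as $\epsilon \to 0$.
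\end{proof}

For identical priors, we have not determined the worst case of $\PRI/\OPT$. Theorems~\ref{thm:talk} and~\ref{thm:ratio} place it in $[\gamma_n,1)$. For one round of non-binding sealed bids, the tight guarantee of the best equilibrium over all bounded identical priors and all $n$ is
\[
1/\beta \approx 0.745,
\]
which exceeds the guarantee of about $0.682$ for the ex-post clock auction.

\end{document}
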